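# Minima on parametrizations beyond short times

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the action of a deterministic mean field game has a minimum in the space of $L^2$ parametrizations when the time interval is long. For $C^2$, strictly monotone pair interactions on $\mathbb T^d$ with $d\ge2$, a minimum exists for every initial parametrization if and only if the length of the interval does not exceed an explicit number. We deduce this from a result on regular, strictly monotone games in dimension $d\ge2$, potential or not: after the first focal time, some atomless distribution has no pure equilibrium. We also show that an initial parametrization admits a minimum for all times and all $C^{1,1}$ data if and only if it has a polar factorization.

## Introduction

In a mean field game of potential type, the crowd moves so as to minimize a single action. Gangbo and Święch [15] used this fact to solve the master equation for short times. Bessi [4] recast their theorem in the Hilbert space $M=L^2([0,1)^d,\mathbb R^d)$, where each player has a label $x\in[0,1)^d$ and a position $\psi(x)$.

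Let $\Pi\colon\mathbb R^d\to\mathbb T^d$ be the projection. A function $\mathcal F$ on the probability measures $\mathcal P(\mathbb T^d)$ lifts to $\hat{\mathcal F}(\psi)=\mathcal F((\Pi\circ\psi)_\sharp\mathcal L^d)$. Given a potential $\mathcal F$, a final condition $\mathcal U_0$, a time $t<0$ and $\psi\in M$, the problem of [4] is

$$\inf\{\hat{\mathcal A}(\sigma):\ \sigma\in H^1([t,0],M),\ \sigma_t=\psi\},\qquad 
\hat{\mathcal A}(\sigma)=\int_t^0\Big[\tfrac12\|\dot\sigma_s\|_M^2-\hat{\mathcal F}(\sigma_s)\Big]ds+\hat{\mathcal U}_0(\sigma_0).\tag{1}$$

The data of [4] and [15] are the pair interactions

$$\mathcal F(\mu)=\tfrac12\int\phi*\mu\,d\mu,\qquad \mathcal U_0(\mu)=\int\big(U^0+\tfrac12U^1*\mu\big)d\mu,\tag{2}$$

where $\phi,U^0,U^1$ are functions on $\mathbb T^d$ and $\phi,U^1$ are even.

It is observed in [4] that Tonelli's theorem is not available in $M$, and the minimum is found there, for $|t|$ small, by the implicit function theorem. On measures, by contrast, a minimum exists for all $t$. We ask how long the minimum in $M$ survives, and whether this depends on the way the players are labelled.

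Let $\phi_k$ and $U^1_k$ denote Fourier coefficients. The data (2) are *monotone*, in the sense of Lasry and Lions [22], if $\phi_k\le0\le U^1_k$ for all $k\ne0$. We call them *strictly monotone* if, in addition, $\phi_k<U^1_k$ for all $k\neq0$. For monotone $C^2$ data we set

$$A=\nabla^2\phi(0)\ge0,\qquad B_y=\nabla^2U^0(y)+\nabla^2U^1(0),$$

$$T^*=\inf\Big\{T>0:\ \det\Big[\cos(T\sqrt A)+\frac{\sin(T\sqrt A)}{\sqrt A}B_y\Big]=0\ \text{ for some }y\in\mathbb T^d\Big\}.\tag{3}$$

The matrix functions are defined by their power series, and $\inf\emptyset=+\infty$. If the final condition is zero, then $T^*=\pi/(2\sqrt{\|A\|})$.

**Theorem 1.** *Let the data (2) be monotone and of class $C^2$.*

*1) If $|t|\le T^*$, the infimum (1) is attained for every $\psi\in M$.*

*2) Let $d\ge2$ and let the data be strictly monotone. Then $T^*<+\infty$, and for every $t<-T^*$ there is $\psi\in M$ for which the infimum (1) is not attained.*

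Thus the usual hypothesis for uniqueness on measures forces non-existence on parametrizations, even for analytic data.

The reason for point 2) does not depend on the variational structure. In section 2 we consider games with general couplings $F(q,\mu)$ and $u_0(q,\mu)$. An equilibrium is a measure on trajectories, and it is *pure* if the trajectory is a function of the starting point. We denote by $T_{\rm foc}$ the first time at which the backward characteristics have a focal point, for some final distribution.

**Theorem 2.** *Let $d\ge2$, and let $F,u_0$ satisfy the regularity and strict monotonicity hypotheses (G1), (G2) of section 2.*

*1) If $|t|<T_{\rm foc}$, every initial distribution has a pure equilibrium on $[t,0]$.*

*2) If $|t|>T_{\rm foc}$, there is an initial distribution $\mu$ which has no pure equilibrium on $[t,0]$ and satisfies $\mu(B(q,\rho))\le K\rho^{d-1}$ for some $K$ and all balls. In particular, $\mu$ has no atoms.*

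Point 1) is the classical method of characteristics. In point 2), the exponent $d-1$ cannot be increased.

The failure in Theorem 1 can always be cured by relabelling the players. Recall [5] that $\psi\in M$ has a *polar factorization* if $\psi=\nabla\Phi\circ h$ a.e., where $\Phi$ is convex on $(0,1)^d$ and $h\colon[0,1)^d\to[0,1)^d$ preserves $\mathcal L^d$. The map $h$ need not be invertible.

**Theorem 3.** *For $d\ge1$ and $\psi\in M$, the following are equivalent.*

*a) $\psi$ has a polar factorization.*

*b) The infimum (1) is attained for every $t<0$ and all continuous $\mathcal F,\mathcal U_0\colon\mathcal P(\mathbb T^d)\to\mathbb R$ such that $\hat{\mathcal F}$ has a Lipschitz gradient on $M$.*

*c) For some $t<0$, the infimum (1) is attained for all data (2) with $\phi=0$, $U^0\in C^{1,1}$ and $U^1\in C^\infty$.*

Point b) covers all the data of [4], monotone or not. Hence a minimum exists for all times if we start from the Brenier parametrization of any measure. The converse uses final conditions of class $C^{1,1}$; we do not claim it for smoother ones.

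We now describe the closest earlier work. For $d=1$, Gangbo and Tudorascu [16] construct calibrated curves through monotone maps. Gomes and Nurbekian [18] find minima in Hilbert spaces for a dense set of initial points. Shi and Yang [23] prove a Tonelli theorem for weakly upper semicontinuous potentials; a non-constant $\hat{\mathcal F}$ is never of this kind, because integer-valued maps are weakly dense in $M$. Cavagnari, Lisini, Orrieri and Savaré [10, section 8.3] give an example of non-existence, based on the Wasserstein barycenter problem. Static games without pure equilibria appear in [21], and Bressan and Nguyen [6] obtain pure solutions for generic deterministic games. Gangbo and Mészáros [14, appendix B.4] give monotone data for which the classical solution breaks down. Theorems 1 and 2 differ from these examples in that they treat every strictly monotone datum and identify the time at which existence is lost.

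Maps without a polar factorization were found by Burton and Douglas [7], [12]. The link between mass splitting and Zajíček's hypersurfaces [24], which we use for Theorem 3, was made precise by Gigli [17]; see also [3].

Section 1 collects the standard facts we need, and section 2 sets up the game. Theorems 2, 1 and 3 are proved in sections 3, 4 and 5 respectively.

## §1. Preliminaries and notation

We write $I=[0,1)^d$. The *law* of a map on $I$ is the push-forward of $\mathcal L^d$. We denote by $H$ the group of invertible measure-preserving maps of $I$, and by $\nabla$ and $D$ the gradients on $\mathbb R^d$ and on $M$. For a symmetric matrix $S$ we set $S[\xi]=\langle S\xi,\xi\rangle$. We identify $H^1([t,0],M)$ with $L^2(I,H^1([t,0],\mathbb R^d))$. We never use second Fréchet derivatives on $M$, which are generally not available for lifted functions [14, appendix A].

We shall use the following known results.

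**(P1)** ([9, lemma 6.4], [4, lemma 1.1].) If $\psi_1,\psi_2\in M$ have laws $\mu_1,\mu_2$, then $\inf_{h\in H}\|\psi_1\circ h-\psi_2\|_M$ is the Wasserstein distance $W_2(\mu_1,\mu_2)$.

**(P2)** ([9, theorem 6.5].) If the lift $\hat{\mathcal F}$ is $C^1$, then for every $\psi\in M$ there is a Borel map $\xi$ such that $D\hat{\mathcal F}(\psi)=\xi\circ\psi$.

**(P3)** ([19], [20].) A Borel probability measure on a Polish space is the law of a Borel map on $I$. If it has no atoms, the map can be taken injective off a null set. An injective Borel map between standard Borel spaces has Borel image and Borel inverse. If $\kappa_q$ is a Borel family of probability measures on $\mathbb R^d$, there is a Borel map $T(q,\xi)$ such that $T(q,\cdot)$ sends Lebesgue measure on $[0,1]$ to $\kappa_q$. A compact subset of a product of metric spaces, with non-empty sections, has a Borel selection.

**(P4)** ([2], [5].) An optimal plan for $W_2$ is concentrated on the subdifferential of a proper, lower semicontinuous convex function. Every probability measure on $\mathbb R^d$ with finite second moment is the law of a gradient $\nabla\Phi\in M$ with $\Phi$ convex, and the law of $(\nabla\Phi,\mathrm{id})$ is an optimal plan.

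**(P5)** ([24].) A *DC hypersurface* is a set which, in some orthonormal coordinates, has the form $\{(a,f_1(a)-f_2(a)):a\in\mathbb R^{d-1}\}$ with $f_1,f_2$ finite and convex. For $d=1$ it is a point. A finite convex function on $\mathbb R^d$ is differentiable outside countably many DC hypersurfaces.

**(P6)** ([13, chapter 2].) If $g\colon\mathbb R^n\to\mathbb R$ is convex, then $\mathrm{MA}_g(E)=\mathcal L^n(\partial g(E))$ is a locally finite Borel measure. If $k$ is also finite and convex, then $\mathrm{MA}_{g+k}\ge \mathrm{MA}_g$.

**(P7)** (Kakutani, Fan, Glicksberg.) Let $\mathcal C$ be a compact metric space. A correspondence from $\mathcal P(\mathcal C)$ to itself with closed graph and non-empty convex values has a fixed point.

## §2. Assumptions on the game and its equilibria

We consider $F,u_0\colon\mathbb T^d\times\mathcal P(\mathbb T^d)\to\mathbb R$ with the following properties.

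**(G1)** The functions $F,u_0$ and their first two derivatives in $q$ are jointly continuous. Moreover, $\nabla F(q,\cdot)$ is Lipschitz for $W_2$, uniformly in $q$.

**(G2)** For $\mu\ne\nu$, the two numbers

$$\Delta_F(\mu,\nu)=-\int[F(\cdot,\mu)-F(\cdot,\nu)]\,d(\mu-\nu),\qquad \Delta_0(\mu,\nu)=\int[u_0(\cdot,\mu)-u_0(\cdot,\nu)]\,d(\mu-\nu)$$

are non-negative, and their sum is positive.

For $\nu\in\mathcal P(\mathbb T^d)$, the backward characteristics $Y^\nu_s(y)$, $s\le0$, are defined by

$$\ddot Y_s=-\nabla F\big(Y_s,(Y_s)_\sharp\nu\big),\qquad Y_0(y)=y,\qquad \dot Y_0(y)=-\nabla u_0(y,\nu).\tag{2.1}$$

By (G1) and the usual contraction and Gronwall arguments [11], the solution exists and is unique. It is $C^1$ in $y$ and continuous in $(y,\nu)$. We set

$$T_{\rm foc}=\inf\{T>0:\ \det\nabla Y^\nu_{-T}(y)=0\text{ for some }(y,\nu)\}.$$

We fix $t<0$ and put $L=\sup|\nabla u_0|+(1+|t|)\sup|\nabla F|$. Let $\mathcal C$ be the set of curves $\gamma\in C^1([t,0],\mathbb T^d)$ such that $|\dot\gamma|\le L$ and $\dot\gamma$ is $L$-Lipschitz. This set is compact in the $C^1$ topology. We denote by $\Xi^\nu\in\mathcal P(\mathcal C)$ the image of $\nu$ under $y\mapsto Y^\nu(y)$.

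If $\Xi\in\mathcal P(\mathcal C)$ has time marginals $\mu_s$, the cost and the value function of a single player are

$$J_\Xi(\gamma)=\int_t^0\big[\tfrac12|\dot\gamma_s|^2-F(\gamma_s,\mu_s)\big]ds+u_0(\gamma_0,\mu_0),\qquad v_\Xi(q)=\min\{J_\Xi(\gamma):\gamma\in H^1,\ \gamma_t=q\}.$$

We call the minimizers *$\Xi$-optimal*. They exist by Tonelli's theorem, and they satisfy

$$\ddot\gamma_s=-\nabla F(\gamma_s,\mu_s),\qquad\dot\gamma_0=-\nabla u_0(\gamma_0,\mu_0).\tag{2.2}$$

Hence they belong to $\mathcal C$. Since $J$ is continuous on $\mathcal P(\mathcal C)\times\mathcal C$, the function $v_\Xi(q)$ is continuous in $(\Xi,q)$.

If we translate an optimal curve $\gamma$ by a constant vector $\xi$ and use (2.2), we get

$$v_\Xi(\gamma_t+\xi)\le v_\Xi(\gamma_t)-\langle\dot\gamma_t,\xi\rangle+\tfrac C2|\xi|^2,\tag{2.3}$$

with $C$ independent of $\Xi$ and $\gamma$. Consequently $\frac C2|q|^2-v_\Xi(q)$ is convex on $\mathbb R^d$, and $v_\Xi$ is $L$-Lipschitz.

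**Definition.** An *equilibrium from $\mu$* is a measure $\Xi\in\mathcal P(\mathcal C)$ with $\mu_t=\mu$ which is concentrated on $\Xi$-optimal curves. It is *pure* if $\Xi=G_\sharp\mu$ for a Borel map $G$ such that $G(q)_t=q$.

The next lemma adapts the standard arguments of [8] and [22].

**Lemma 2.1.** *For every $\mu\in\mathcal P(\mathbb T^d)$ there is exactly one equilibrium from $\mu$. It depends continuously on $\mu$, and it equals $\Xi^\nu$, where $\nu$ is its final marginal.*

**Proof.** A measure $\Xi'$ is concentrated on $\Xi$-optimal curves if and only if

$$\int[J_\Xi(\gamma)-v_\Xi(\gamma_t)]\,d\Xi'(\gamma)=0.\tag{2.4}$$

This condition is closed in $(\Xi,\Xi')$ and convex in $\Xi'$. By Borel selection, it is satisfied by some $\Xi'$ with initial marginal $\mu$. Thus (P7) gives an equilibrium. By (2.2) and uniqueness for (2.1), every equilibrium equals $\Xi^{\mu_0}$.

Let $\Xi,\Xi'$ be two equilibria from $\mu$. Adding the inequalities $\int J_\Xi\,d(\Xi-\Xi')\le0$ and $\int J_{\Xi'}\,d(\Xi'-\Xi)\le0$, we get

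$$\int_t^0\Delta_F(\mu_s,\mu_s')\,ds+\Delta_0(\mu_0,\mu_0')\le0.$$

The integrand is continuous and non-negative. Hence both $\Delta_F$ and $\Delta_0$ vanish at $(\mu_0,\mu'_0)$. By (G2) we have $\mu_0=\mu_0'$, and so $\Xi=\Xi'$.

Continuity follows from uniqueness, compactness and the closedness of (2.4). ∎

## §3. Equilibria after the first focal time

We first show that, after $T_{\rm foc}$, some atom must split. Then we spread this atom along a hypersurface without losing the splitting.

**Lemma 3.1.** *If $|t|>T_{\rm foc}$, there is a finitely supported measure whose equilibrium is not pure.*

**Proof. Step 1.** We find a characteristic which is not optimal.

By hypothesis there are $y$, $\nu$, $s_*\in(t,0)$ and $\xi\ne0$ such that the Jacobi field $\zeta_s=\nabla Y^\nu_s(y)\xi$ vanishes at $s_*$. We redefine $\zeta$ to be zero on $[t,s_*]$. Since $\dot\zeta_0=-\nabla^2u_0(y,\nu)\zeta_0$, an integration by parts shows that the second variation of $J_{\Xi^\nu}$ at $Y^\nu(y)$ vanishes on $\zeta$.

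If $Y^\nu(y)$ were $\Xi^\nu$-optimal, $\zeta$ would minimize the second variation and would therefore be $C^1$. The Jacobi field would then vanish at $s_*$ together with its derivative, contradicting $\xi\ne0$. Thus

$$J_{\Xi^\nu}(Y^\nu(y))>v_{\Xi^\nu}(Y^\nu_t(y)).\tag{3.1}$$

This is an open condition on $\nu$. We may therefore suppose that $\nu=\frac1N\sum_{i=1}^N\delta_{y_i}$, with $y_1=y$.

**Step 2.** Suppose by contradiction that, for every $\mathbf q\in(\mathbb T^d)^N$, the equilibrium from $\frac1N\sum\delta_{q_i}$ is pure. It then has the form $\frac1N\sum\delta_{\gamma^i(\mathbf q)}$, where $\gamma^i(\mathbf q)$ is the only curve in its support which starts at $q_i$.

The maps $\gamma^i$ are continuous. Indeed, let $\mathbf q^n\to\mathbf q$. By Lemma 2.1, every limit point of $\gamma^i(\mathbf q^n)$ lies in the support of the equilibrium of $\mathbf q$, and it starts at $q_i$.

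The maps $\mathbf q\mapsto(\gamma^1_s(\mathbf q),\dots,\gamma^N_s(\mathbf q))$, for $s\in[t,0]$, form a homotopy which begins at the identity of $(\mathbb T^d)^N$. The map at $s=0$ thus has degree one and is onto. Hence some equilibrium has final marginal $\nu$. By Lemma 2.1 this equilibrium is $\Xi^\nu$. But $\Xi^\nu$ gives positive mass to $Y^\nu(y)$, which contradicts (3.1). ∎

In the next proof we add a quadratic term to the value function in order to locate its singularities. A similar device is used by Albano and Cannarsa [1]. Here the singular set moves when we put mass on it, so we also need a fixed point argument.

**Lemma 3.2.** *Let $d\ge2$, and suppose that the equilibrium $\bar\Xi$ from a finitely supported measure $\bar\mu$ is not pure. Then, for all small $\epsilon>0$, there is a measure $\mu^\epsilon$ whose equilibrium is not pure and which satisfies $\mu^\epsilon(B(q,\rho))\le(2\rho/\epsilon)^{d-1}$ for all balls. Moreover, $\mu^\epsilon\to\bar\mu$ as $\epsilon\to0$.*

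**Proof.** We write $\bar\mu=\sum m_i\delta_{q_i}$ with distinct $q_i$. By (2.2), an optimal curve is determined by its initial position and velocity. After relabelling the atoms and the coordinates, we may thus suppose that the last component $\dot\gamma^d_t$ is not $\bar\Xi$-a.e. constant on $\{\gamma_t=q_1\}$.

We fix $\delta\in(0,\frac12)$ such that the box $Q=q_1+[-\delta,\delta]^d$ contains no other $q_i$. If $\gamma_t\in Q$, we write

$$\gamma_t=q_1+(a(\gamma),r(\gamma)),\qquad z(\gamma)=\dot\gamma_t^d+(C+1)\,r(\gamma),$$

with $a(\gamma)\in[-\delta,\delta]^{d-1}$ and $r(\gamma)\in[-\delta,\delta]$. Let $\lambda_\epsilon$ be the normalized Lebesgue measure on $[0,\epsilon]^{d-1}$.

**Step 1.** We associate a graph to each $\Xi\in\mathcal P(\mathcal C)$.

For $a\in[0,\epsilon]^{d-1}$ and $r\in\mathbb R$, we set

$$w_{\Xi,a}(r)=\tfrac{C+1}2r^2-v_\Xi(q_1+(a,r)).$$

By (2.3), $w_{\Xi,a}(r)-\frac12r^2$ is convex. Let $R(\Xi,a,c)$ be the unique minimum point of $r\mapsto w_{\Xi,a}(r)-cr$. Since $v_\Xi$ is $L$-Lipschitz, we have $|(C+1)R-c|\le L$. The function $R$ is non-decreasing in $c$, and it is jointly continuous by uniqueness of the minimum.

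Adding the inequalities of strong convexity at the minima for $a$ and for $a'$, we get

$$|R(\Xi,a,c)-R(\Xi,a',c)|^2\le2\sup|w_{\Xi,a}-w_{\Xi,a'}|\le2L|a-a'|.\tag{3.2}$$

We have $R\le0$ for $c=-L$ and $R\ge0$ for $c=L$. Hence there is $c_\Xi\in[-L,L]$ such that

$$g_\Xi(a):=R(\Xi,a,c_\Xi)\qquad\text{satisfies}\qquad\int g_\Xi\,d\lambda_\epsilon=0.$$

The function $g_\Xi$ does not depend on the choice of $c_\Xi$, since two choices give ordered continuous functions with the same mean. This uniqueness and the compactness of $[-L,L]$ imply that $\Xi\mapsto g_\Xi$ is continuous for the uniform norm. By (3.2),

$$\sup|g_\Xi|^2\le2L\sqrt d\,\epsilon.\tag{3.3}$$

We define

$$\mu_\Xi=m_1\big(a\mapsto q_1+(a,g_\Xi(a))\big)_\sharp\lambda_\epsilon+\sum_{i\ge2}m_i\big(a\mapsto q_i+(a,0)\big)_\sharp\lambda_\epsilon .$$

This measure depends continuously on $\Xi$ and satisfies the bound on balls in the statement. For small $\epsilon$, uniformly in $\Xi$, the first term is supported in the interior of $Q$ and the others outside $Q$.

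**Step 2.** We make the graph consistent with the game.

Let $\mathcal R(\Xi)$ be the set of the $\Xi'\in\mathcal P(\mathcal C)$ which have initial marginal $\mu_\Xi$, are concentrated on $\Xi$-optimal curves, and satisfy

$$\int_{\{\gamma_t\in Q\}}\theta(a(\gamma))\,z(\gamma)\,d\Xi'(\gamma)=0\qquad\text{for all continuous }\theta\text{ with }\int\theta\,d\lambda_\epsilon=0.\tag{3.4}$$

The set $\mathcal R(\Xi)$ is convex. The graph of $\mathcal R$ is closed, by (2.4), the continuity of $\mu_\Xi$ and the equality $\mu_\Xi(\partial Q)=0$.

We show that $\mathcal R(\Xi)$ is not empty. By (2.3), a $\Xi$-optimal curve starting at $q_1+(a,r)\in Q$ satisfies $z(\gamma)\in\partial w_{\Xi,a}(r)$. Also, $c_\Xi\in\partial w_{\Xi,a}(g_\Xi(a))$. Thus $z(\gamma)\ge c_\Xi$ if $r>g_\Xi(a)$, and $z(\gamma)\le c_\Xi$ if $r<g_\Xi(a)$.

We let $r$ tend to $g_\Xi(a)$ from each side. By compactness we find two optimal curves $\gamma^\pm_a$, both starting at $q_1+(a,g_\Xi(a))$, such that

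$$z(\gamma_a^-)\le c_\Xi\le z(\gamma_a^+).$$

By (P3) we can choose them Borel in $a$. We mix them with Borel weights so that the mean of $z$ is $c_\Xi$ for every $a$, and we integrate against $m_1\lambda_\epsilon$. Outside $Q$ we use any Borel selection of optimal curves. The resulting measure belongs to $\mathcal R(\Xi)$.

By (P7), there is $\Xi_\epsilon\in\mathcal R(\Xi_\epsilon)$. It is the equilibrium from $\mu^\epsilon:=\mu_{\Xi_\epsilon}$.

**Step 3.** We show that $\Xi_\epsilon$ is not pure for small $\epsilon$.

By (3.3), $\mu^\epsilon\to\bar\mu$, and so $\Xi_\epsilon\to\bar\Xi$ by Lemma 2.1. Consider the variance of $z$ under $\Xi_\epsilon$, conditioned on $\{\gamma_t\in Q\}$. It converges to the variance of $\dot\gamma^d_t$ under $\bar\Xi$, conditioned on $\{\gamma_t=q_1\}$. This limit is positive.

Suppose now that $\Xi_\epsilon$ is pure. On $\{\gamma_t\in Q\}$ the starting point is a function of $a$, so $z$ is also a function of $a$. By (3.4) this function is $\lambda_\epsilon$-a.e. constant, and the variance is zero. This is impossible for small $\epsilon$. ∎

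**End of the proof of Theorem 2.** If $|t|<T_{\rm foc}$, each $Y^\nu_t$ is a local diffeomorphism of $\mathbb T^d$ homotopic to the identity, hence a diffeomorphism. By Lemma 2.1, every equilibrium is then pure. Point 2) follows from Lemmas 3.1 and 3.2 and from the uniqueness in Lemma 2.1. ∎

**Remark.** Suppose that $\mu(B(q,\rho))\le K\rho^\alpha$ with $\alpha>d-1$. Then $\mu$ vanishes on DC hypersurfaces, so $v_\Xi$ is differentiable $\mu$-a.e. by (P5). Formula (2.3) gives $\dot\gamma_t=-\nabla v_\Xi(\gamma_t)$, and the equilibrium is pure. The same holds for atomless measures when $d=1$. Thus both the exponent and the restriction on $d$ in Theorem 2 are sharp.

## §4. The threshold for pair interactions

In this section the data (2) are monotone and $C^2$. We set

$$F(q,\mu)=\phi*\mu(q),\qquad u_0(q,\mu)=U^0(q)+U^1*\mu(q).$$

Hypothesis (G1) holds. By Fourier expansion, (G2) holds if the data are strictly monotone.

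For each $\xi$, the continuous functions $\nabla^2\phi[\xi]$ and $-\nabla^2U^1[\xi]$ have non-negative Fourier coefficients. They therefore attain their maximum at the origin, and this maximum is the sum of the coefficients. In particular, for all $q$,

$$\nabla^2\phi(q)\le A,\quad A\ge0,\qquad\nabla^2U^1(q)\ge\nabla^2U^1(0),\quad\nabla^2U^1(0)\le0.\tag{4.1}$$

Let $Z_s$ be the matrix solution of

$$\ddot Z=-AZ,\qquad Z_0=\mathrm{Id},\qquad\dot Z_0=-B_y.\tag{4.2}$$

The matrix in (3) is $Z_{-T}$. For $\zeta\in H^1([t,0],\mathbb R^d)$ with $\zeta_t=0$, we define

$$\mathcal Q_y(\zeta)=\int_t^0\big(|\dot\zeta_s|^2-A[\zeta_s]\big)ds+B_y[\zeta_0].$$

**Lemma 4.1.** *If $|t|\le T^*$, then $\mathcal Q_y\ge0$ for all $y$, and $\hat{\mathcal A}$ is convex on $\{\sigma:\sigma_t=\psi\}$ for all $\psi\in M$.*

**Proof.** Let first $|t|<T^*$. Then $S=\dot ZZ^{-1}$ is defined on $[t,0]$. It solves $\dot S=-A-S^2$ with $S_0=-B_y$, so it is symmetric. An integration by parts gives

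$$\mathcal Q_y(\zeta)=\int_t^0|\dot\zeta_s-S_s\zeta_s|^2ds\ge0.$$

The case $|t|=T^*$ follows because the functions $\zeta$ vanishing near $t$ are dense.

Let now $\zeta\in H^1([t,0],M)$ with $\zeta_t=0$. By dominated convergence, $\epsilon\mapsto\hat{\mathcal A}(\sigma+\epsilon\zeta)$ is $C^2$. By (4.1), the second derivative of $\hat{\mathcal F}(\sigma_s+\epsilon\zeta_s)$ is at most

$$\tfrac12\iint A[\zeta_s(x)-\zeta_s(x')]\,dx\,dx'=\int A[\zeta_s(x)]\,dx-A\Big[\int\zeta_s\,dx\Big]\le\int A[\zeta_s(x)]\,dx.$$

The same estimate applies to $-U^1$. Therefore

$$\frac{d^2}{d\epsilon^2}\hat{\mathcal A}(\sigma+\epsilon\zeta)\Big|_{\epsilon=0}\ge\int_I\mathcal Q_{\sigma_0(x)}(\zeta(x))\,dx\ge0.$$

Since $\sigma$ is arbitrary, $\hat{\mathcal A}$ is convex. ∎

**Lemma 4.2.** *If $\sigma$ attains the infimum (1), the law of $x\mapsto\Pi\circ\sigma(x)$ is an equilibrium.*

**Proof.** Let $J$ be the cost of a single player when $\mu_s$ is the law of $\Pi\circ\sigma_s$. Take $\zeta\in H^1([t,0],\mathbb R^d)$ with $\zeta_t=0$ and a Borel set $E\subset I$. Passing from $\sigma$ to $\sigma+1_E\zeta$ changes each $\mu_s$ by at most $2\mathcal L^d(E)$ in total variation. Since the functions (2) are quadratic,

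$$0\le\hat{\mathcal A}(\sigma+1_E\zeta)-\hat{\mathcal A}(\sigma)=\int_E\big[J(\sigma(x)+\zeta)-J(\sigma(x))\big]dx+O(\mathcal L^d(E)^2).$$

As $E$ can be taken of arbitrarily small measure, the integrand is non-negative for a.e. $x$. Letting $\zeta$ run over a countable dense set, we see that $\sigma(x)$ is optimal for a.e. $x$. ∎

**End of the proof of Theorem 1.** On $\{\sigma_t=\psi\}$ the action is continuous and coercive for the $H^1$ norm. If $|t|\le T^*$ it is also convex, so it has a minimum. This proves point 1).

Let now the data be strictly monotone. Then $A-\nabla^2U^1(0)$ is positive definite. We take for $y$ a maximum point of $U^0$, and $\zeta_s=(1-s/t)\xi$ with $|\xi|=1$. This gives

$$\mathcal Q_y(\zeta)\le\frac1{|t|}-\frac{|t|}3A[\xi]+\nabla^2U^1(0)[\xi],$$

which is negative for large $|t|$. By Lemma 4.1, $T^*<+\infty$.

Next, take $\nu=\delta_y$ in (2.1), with $y$ arbitrary. The mean field at time $s$ is the Dirac mass at $Y^\nu_s(y)$. Along this curve $\nabla^2F=A$ and $\nabla^2u_0=B_y$, so $\nabla Y_s^\nu(y)$ solves (4.2). Hence $T_{\rm foc}\le T^*$.

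Let $d\ge2$ and $t<-T^*$. Theorem 2 gives an atomless $\mu$ with no pure equilibrium. By (P3), there is $\psi\in M$ such that $\Pi\circ\psi$ has law $\mu$ and is injective off a null set. The label $x$ is then a Borel function of $\Pi\psi(x)$. If (1) had a minimum, the equilibrium of Lemma 4.2 would be pure, which is a contradiction. ∎

**Remark.** Strictness cannot simply be dropped from point 2). If $\phi=U^1=0$, the players do not interact, and a Borel selection gives a minimum for all $t$ and $\psi$.

## §5. Minima and polar factorization

To follow a splitting of mass, a parametrization needs many labels over each point which splits. This suggests the following property of $\psi\in M$.

**(N)** There is no Borel set of positive measure on which $\psi$ is injective and takes its values in a DC hypersurface.

For $d=1$, every $\psi$ satisfies (N). Throughout this section, $\mu$ is the law of $\psi$ on $\mathbb R^d$.

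**Lemma 5.1.** *If $\psi$ has a polar factorization, it satisfies (N).*

**Proof.** We may suppose $d\ge2$. Suppose that $\psi=\nabla\Phi\circ h$ is injective on a Borel set $E$ of positive measure, with values in the graph of $f=f_1-f_2$. We discard a null set from $E$, so that the factorization holds at each of its points.

Then $h$ is injective on $E$ and $\nabla\Phi$ is injective on $h(E)$. Moreover $\mathcal L^d(h(E))\ge\mathcal L^d(E)$. We choose a compact set $K\subset h(E)$ of positive measure. On $K$, the map $\nabla\Phi$ is continuous and injective, with values in the graph of $f$.

In the coordinates of the graph, we write $p=(p',r)$ and $K_r=\{p':(p',r)\in K\}$. We choose $R$ such that $|r|\le R$ on $K$. For the values of $r$ with $K_r\ne\emptyset$, we define

$$g_r(a)=\max_{p'\in K_r}\big[\langle p',a\rangle-\Phi(p',r)\big],\qquad k_r=(R+r)f_1+(R-r)f_2.$$

These are finite convex functions on $\mathbb R^{d-1}$, and so is

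$$G(a):=\sup_r\,(g_r+k_r)(a)=\max_{p\in K}\big[\langle p,(a,f(a))\rangle-\Phi(p)\big]+R\,(f_1+f_2)(a).\tag{5.1}$$

Let $D_r$ be the set of the $a$ such that $(a,f(a))=\nabla\Phi(p',r)$ for some $p'\in K_r$. The sets $D_r$ are compact and lie in a fixed bounded set. They are pairwise disjoint, because $\nabla\Phi$ is injective on $K$.

If $(a,f(a))=\nabla\Phi(p',r)$ with $p'\in K_r$, then $(p',r)$ attains the maximum in (5.1). It follows that $p'\in\partial g_r(a)$, so that $K_r\subset\partial g_r(D_r)$. It also follows that $g_r+k_r$ touches $G$ from below at $a$, so that $\partial(g_r+k_r)(a)\subset\partial G(a)$. These two inclusions and (P6) give

$$\mathcal L^{d-1}(K_r)\le\mathrm{MA}_{g_r}(D_r)\le\mathrm{MA}_{g_r+k_r}(D_r)\le\mathrm{MA}_G(D_r).$$

The measure $\mathrm{MA}_G$ is locally finite, so the last term is positive for at most countably many $r$. By Fubini's theorem $\mathcal L^d(K)=0$, which is a contradiction. ∎

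**Lemma 5.2.** *Let $\psi$ satisfy (N). Then every optimal plan for $W_2$ with first marginal $\mu$ is the law of $(\psi,\eta)$ for some $\eta\in M$. In particular, $\psi$ has a polar factorization.*

**Proof.** We disintegrate the plan as $\mu\otimes\kappa_q$. We also write $\mathcal L^d=\int\ell_q\,d\mu(q)$, with $\ell_q$ concentrated on $\psi^{-1}(q)$.

**Step 1.** We locate the points which split. By (P4), the plan is concentrated on $\partial w$ for some convex $w$. Let $w_n$ be the supremum of the supporting affine functions of $w$ whose slope has norm at most $n$. For large $n$, the function $w_n$ is finite and convex, and $\partial w(q)\cap\{|p|\le n\}\subset\partial w_n(q)$.

We apply (P5) to each $w_n$. This gives DC hypersurfaces $S_j$ such that $\kappa_q$ is a Dirac mass for $\mu$-a.e. $q\notin\bigcup_jS_j$.

**Step 2.** We show that $\ell_q$ has no atoms for $\mu$-a.e. $q\in S_j$. Otherwise the Borel set

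$$E=\{x:\ \psi(x)\in S_j,\ \ell_{\psi(x)}(\{x\})>0\}$$

has positive measure. As $Q$ runs over the open boxes with rational vertices, the sets

$$\big\{x\in E\cap Q:\ \ell_{\psi(x)}(\{x\})>\tfrac12\ell_{\psi(x)}(Q)\big\}$$

cover $E$, and $\psi$ is injective on each of them. One of them has positive measure, which contradicts (N).

**Step 3.** Let $\iota\colon I\to[0,1]$ be a Borel injection, and set

$$\xi(x)=\ell_{\psi(x)}\{x':\iota(x')\le\iota(x)\}.$$

If $\ell_q$ has no atoms, then $\xi$ is uniformly distributed on $[0,1]$ under $\ell_q$. Let $T$ represent the family $\kappa_q$ as in (P3), with $T(q,\cdot)$ constant when $\kappa_q$ is a Dirac mass. By Steps 1 and 2, the map $\eta=T(\psi,\xi)$ sends $\ell_q$ to $\kappa_q$ for $\mu$-a.e. $q$. This proves the first assertion.

For the second one, we apply the first to the law of $(\nabla\Phi,\mathrm{id})$ given by (P4). The resulting $\eta$ preserves $\mathcal L^d$, and $\psi=\nabla\Phi\circ\eta$. ∎

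**Lemma 5.3.** *Property (N) implies point b) of Theorem 3.*

**Proof. Step 1.** We minimize $\hat{\mathcal A}$ over the larger class of all curves such that $\sigma_t$ has law $\mu$.

Take a minimizing sequence and consider its laws on $C([t,0],\mathbb R^d)$. They are tight, since the initial marginal is fixed and the mean kinetic energy is bounded. Under narrow convergence the kinetic term is lower semicontinuous, and the other terms are continuous. By (P3), a limit point is the law of a curve $\sigma$, which is a minimizer in the larger class.

Variations with compact support in $(t,0)$ show that $\sigma\in C^2([t,0],M)$ and

$$\ddot\sigma_s=-D\hat{\mathcal F}(\sigma_s).\tag{5.2}$$

**Step 2.** We show that the initial conditions of $\sigma$ define an optimal plan.

For $h\in H$, let $\zeta=\sigma_t\circ h-\sigma_t$. The curve $\sigma_s+\frac st\zeta$ belongs to the class of Step 1 and has the same endpoint as $\sigma$. Since $D\hat{\mathcal F}$ is Lipschitz, (5.2) gives a constant $C>0$, independent of $h$, such that

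$$0\le\hat{\mathcal A}\big(\sigma+\tfrac st\zeta\big)-\hat{\mathcal A}(\sigma)\le-\langle\dot\sigma_t,\zeta\rangle_M+\tfrac C2\|\zeta\|_M^2=-\langle\dot\sigma_t+C\sigma_t,\zeta\rangle_M.$$

The equality holds because $\|\sigma_t+\zeta\|_M=\|\sigma_t\|_M$. Setting $\beta=\dot\sigma_t+C\sigma_t$, we deduce that

$$\|\sigma_t-\beta\|_M\le\|\sigma_t\circ h-\beta\|_M\qquad\text{for all }h\in H.$$

By (P1), the law of $(\sigma_t,\beta)$ is an optimal plan. By Lemma 5.2, it is also the law of $(\psi,\eta)$ for some $\eta\in M$.

**Step 3.** We transfer $\sigma$ to a curve which starts at $\psi$.

Let $M_0\subset M$ be the closed subspace of the Borel functions of $(\sigma_t,\beta)$. It contains $\sigma_t$ and $\dot\sigma_t$, and $D\hat{\mathcal F}(M_0)\subset M_0$ by (P2). Solving (5.2) in $M_0$ and using uniqueness in $M$, we get that $\sigma_s\in M_0$ for all $s$.

The map $\Theta\colon f(\sigma_t,\beta)\mapsto f(\psi,\eta)$ is a linear isometry of $M_0$ into $M$ which preserves laws. Thus $\Theta\sigma$ starts at $\psi$ and has the same action as $\sigma$. By Step 1, it attains the infimum (1). ∎

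**Lemma 5.4.** *If (N) fails, then for every $t<0$ there are $U^0\in C^{1,1}(\mathbb T^d)$ and an even $U^1\in C^\infty(\mathbb T^d)$ such that, with $\phi=0$, the infimum (1) is not attained.*

**Proof.** Let $\psi$ be injective on a Borel set $E$ of positive measure, with values in the graph $S$ of $f_1-f_2$. Shrinking $E$, we may suppose that $\psi(E)$ lies in an open ball $B$ of radius $\frac18$. Then $\Pi\circ\psi$ is also injective on $E$. We set $\tau=|t|$.

**Step 1.** We construct a periodic function which is singular on $S\cap B$.

The convex function $g(a,r)=\max\{r+f_2(a),f_1(a)\}$ is not differentiable at any point of $S$. Let $\chi\ge0$ be smooth, equal to $1$ on $B$, and supported in the concentric ball of radius $\frac14$. The distributional Hessian of $\chi g$ is bounded below.

Let $v$ be the periodic extension of $-\epsilon\chi g$. For small $\epsilon>0$, the function $w(q)=\frac12|q|^2-\tau v(q)$ is strongly convex, so its Legendre transform $w^*$ is $C^{1,1}$. Hence

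$$u(y):=\max_q\Big[v(q)-\frac{|q-y|^2}{2\tau}\Big]=\frac1\tau\Big(w^*(y)-\frac{|y|^2}2\Big)$$

is periodic and $C^{1,1}$. The map $P=\nabla w^*$ commutes with integer translations, so it acts on $\mathbb T^d$. We have

$$\frac{|q-y|^2}{2\tau}+u(y)\ge v(q),\qquad\text{with equality}\iff y\in\partial w(q)\iff q=P(y).\tag{5.3}$$

**Step 2.** We define the data and compute the infimum.

Let $\kappa_q$ be the uniform probability on the segment joining the lexicographically smallest and largest points of $\partial w(q)$. This is a Borel family, and $\kappa_q$ has no atoms when $q\in(S\cap B)+\mathbb Z^d$. Let $\nu$ be the projection on $\mathbb T^d$ of $\int\kappa_q\,d\mu(q)$.

We take $U^1$ smooth and even, with all Fourier coefficients positive. We set

$$U^0=u-U^1*\nu,\qquad\mathcal E(m)=\tfrac12\int U^1*m\,dm.$$

Then $\mathcal E(m)>0$ for every signed measure $m\ne0$.

Let $\sigma_t=\psi$, and let $\nu'$ be the law of $\Pi\circ\sigma_0$. Jensen's inequality and (5.3) give

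$$\hat{\mathcal A}(\sigma)\ge\int_I\Big[\frac{|\psi-\sigma_0|^2}{2\tau}+u(\sigma_0)\Big]dx+\mathcal E(\nu'-\nu)-\mathcal E(\nu)\ge\int v\,d\mu-\mathcal E(\nu).\tag{5.4}$$

The right-hand side is the infimum. To see this, let $(\psi',\eta')$ have law $\mu\otimes\kappa_q$. By (P1), there are $h_n\in H$ such that $\psi'\circ h_n\to\psi$. The actions of the segments from $\psi$ to $\eta'\circ h_n$ converge to the right-hand side of (5.4).

**Step 3.** Suppose that $\sigma$ attains the infimum. By (5.3) and (5.4), we have $\psi=P\circ\sigma_0$ and $\nu'=\nu$. Thus the law of $(\Pi\circ\psi,\Pi\circ\sigma_0)$ is $(P,\mathrm{id})_\sharp\nu$, which is also the projection of $\mu\otimes\kappa_q$ on $\mathbb T^d\times\mathbb T^d$.

This measure gives mass at least $\mathcal L^d(E)>0$ to the Borel set

$$\Gamma=\{(\Pi\psi(x),\Pi\sigma_0(x)):x\in E\}.$$

On the other hand, $\Gamma$ is a graph over a subset of $\Pi(S\cap B)$. Its lift to $\mathbb R^d\times\mathbb R^d$ therefore has countable sections, over points $q$ at which $\kappa_q$ has no atoms. Hence $\Gamma$ has mass zero, which is a contradiction. ∎

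**End of the proof of Theorem 3.** By Lemmas 5.1 and 5.2, point a) is equivalent to (N). By Lemma 5.3, (N) implies b). Clearly b) implies c). By Lemma 5.4, c) implies (N). ∎

**Remark.** Since (N) is automatic for $d=1$, in that dimension the infimum (1) is attained for all $\psi$, all $t$ and all the data of point b). Thus the hypothesis $d\ge2$ in point 2) of Theorem 1 is necessary.
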